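\documentclass[11pt,fleqn]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\renewcommand{\algorithmiccomment}[1]{\hfill// #1}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\SO}{S_{\mathrm{O}}}
\newcommand{\SR}{S_{\mathrm{R}}}
\newcommand{\Dmin}{\Delta_{\preceq}}
\newcommand{\desc}{\mathrm{descendants}}
\newcommand{\candidate}[1]{\mathrm{candidate}(#1)}
\newcommand{\minimal}[1]{\mathrm{minimal}(#1)}
\newcommand{\covers}[1]{\mathrm{covers}(#1)}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{exam}{Example}
\newenvironment{proof}{\par\noindent\textbf{Proof: }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A Simpler Proof for Conflict-Based Diagnosis\\
in Well Partially Ordered Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
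Diagnosis from first principles finds the preferred explanations of an
observation by testing hypotheses against a model. Grastien, Haslum and
Thi\'ebaux carried this method over from finite powersets to well partially
ordered hypothesis spaces. Their main theorem says that the resulting
conflict-based algorithm, PFS+ec, returns the minimal diagnosis, and that it
terminates when every hypothesis has finite depth. We give a short, direct
proof of this theorem. It uses one loop invariant and the fact that a finitely
branching tree of bounded height is finite. Finite depth is needed only for the
minimal candidates, and we show that this condition is also necessary if the
algorithm is to terminate for every exploration order and every choice of
conflicts. We also give short proofs of the same authors' theorems on their
other exploration strategies.
\end{abstract}

\section{Introduction}

A model-based diagnoser receives a description of a system and an observation,
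and reports the most preferred hypotheses that are consistent with both. In the
classical setting of \citet{reiter} and \citet{dekleer}, a hypothesis is a
subset of a finite set of faults, so the search space is finite. For dynamic
systems one may also want to know how often the faults occurred, or in which
order. The space is then infinite, and a search through it may never stop.

\citet{ght23}, henceforth GHT, developed a theory for such spaces, assuming that
preference is a well partial order. Their sequence of exploration strategies
culminates in PFS+ec, which generalises Reiter's algorithm. Their Theorem~10,
which we take as their main theorem, states that PFS+ec returns the minimal
diagnosis, and that it terminates if all hypotheses have finite depth. They
reach it through a lemma and two theorems about more basic strategies. The
hardest part is termination, for which they follow the intersection of the open
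list with a fixed set of hypotheses and combine three auxiliary claims by the
pigeonhole principle.

Our contribution is a direct proof for the same algorithm. The key is to follow
the \emph{branches} of the search instead of the successive open lists. Every
hypothesis that the algorithm tests for candidacy lies below a minimal
candidate. If the test succeeds, the hypothesis is therefore that minimal
candidate, which gives soundness. If it fails, the branch leading to the
hypothesis can be continued to that minimal candidate, which bounds the length
of the branch and gives termination. There is no need to count ancestors or to
ask whether a hypothesis can return to the open list. The proof works from the
definitions alone.

Section~\ref{sec:example} illustrates the termination issue, and
Section~\ref{sec:problem} fixes the definitions. Section~\ref{sec:strategies}
proves the main theorem, a converse to its termination clause, and the
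guarantees for the other strategies. Section~\ref{sec:related} compares the
proof with earlier work, and Section~\ref{sec:conclusion} sums up.

\section{A Motivating Example}
\label{sec:example}

The following is a multiset version of an example of GHT. A hypothesis is a pair
$(i,j)\in\mathbb{N}^2$ counting the occurrences of two faults, and pairs are
compared componentwise. Suppose that only $(1,0)$ is consistent with the
observation. A search from $(0,0)$ rejects that hypothesis, opens $(1,0)$ and
$(0,1)$, and accepts $(1,0)$. It then rejects $(0,1),(0,2),(0,3),\dots$ without
end.

PFS+ec avoids this by asking, before it tests a hypothesis, whether the other
open or accepted hypotheses already account for all consistent ones. Here
$(1,0)$ does, so $(0,1)$ is dropped. The proof below shows that, under the
finite depth assumption, this question cuts every branch at a bounded height.

\section{The Diagnosis Problem}
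\label{sec:problem}

This section collects the notions of GHT that the theorems refer to.

\subsection{Hypothesis Spaces}

A \emph{hypothesis space} is a set $\HH$ with a partial order $\preceq$ and a
least element $h_0$. Smaller hypotheses are preferred. We write $\min X$ for the
set of minimal elements of $X\subseteq\HH$, and put
$\desc(h)=\{h'\in\HH\mid h\preceq h'\}$. The \emph{children} of $h$ are the
elements of $\min(\desc(h)\setminus\{h\})$. A set $S$ \emph{covers} a hypothesis
$x$ if $s\preceq x$ for some $s\in S$, and it covers a set if it covers each of
its elements.

A \emph{path} of length $k$ is a chain $x_0\prec x_1\prec\dots\prec x_k$. The
\emph{depth} of $h$ is the supremum of the lengths of the paths from $h_0$
to~$h$.

\begin{defi}
The space $\HH$ is \emph{well partially ordered} if $\min X$ is finite and
non-empty for every non-empty $X\subseteq\HH$.
\end{defi}

This is a standing assumption of GHT from their Section~4 onwards, and we make
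it too. It implies that, for every $X\subseteq\HH$,
\begin{equation}\label{eq:min}
  \min X \text{ is finite and covers } X.
\end{equation}
Indeed, given $x\in X$, any minimal element of $\{y\in X\mid y\preceq x\}$ is
minimal in $X$.

\subsection{Diagnosis and Tests}

The model and the observation determine the set $\Delta\subseteq\HH$ of
hypotheses consistent with both. This set is the \emph{diagnosis}, and its
elements are the \emph{candidates}. For our purposes $\Delta$ is an arbitrary
subset of $\HH$. In particular, a descendant of a candidate need not be a
candidate.

\begin{defi}
The \emph{minimal diagnosis} is $\Dmin=\min\Delta$.
\end{defi}

By~\eqref{eq:min}, $\Dmin$ is finite, and a set covers $\Delta$ if and only if
it covers $\Dmin$. The algorithms learn about $\Delta$ from a test solver that
answers three questions.
\begin{itemize}
\item $\candidate{h}$: is $h\in\Delta$? If not, the solver supplies a
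  \emph{conflict}, which we identify with the set that it represents. This is
  any $C\subseteq\HH$ with $h\in C$ and $C\cap\Delta=\emptyset$.
\item $\covers{S}$: does the finite set $S$ cover $\Delta$? If not, the solver
  supplies a candidate that $S$ does not cover.
\item $\minimal{\delta}$: is the candidate $\delta$ in $\Dmin$? If not, the
  solver supplies a candidate $\delta'\prec\delta$.
\end{itemize}
As in the theorems of GHT, tests and operations on hypotheses count as primitive
steps. A \emph{run} is an execution with any valid answers from the solver and
any resolution of the choices that the algorithm leaves open.

\section{Diagnosis Strategies}
\label{sec:strategies}

The whole proof of the main theorem is in Subsection~\ref{sub:main}. The later
subsections contain complements.

\subsection{The Conflict-Based Strategy}
\label{sub:main}

Algorithm~\ref{algo:pfsec} is PFS+ec, assembled from Algorithms~3, 4 and~5 of
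GHT. It maintains a set $\SO$ of open hypotheses and a set $\SR$ of results. The
operation $\mathrm{pop}$ removes and returns an arbitrary element. A popped
hypothesis is \emph{discarded} (Line~\ref{l:sub} or~\ref{l:ess}),
\emph{accepted} (Line~\ref{l:acc}), or \emph{expanded} into its
\emph{successors} (Line~\ref{l:exp}).

\begin{algorithm}[ht]
\begin{algorithmic}[1]
  \STATE $\SR:=\emptyset$;\quad $\SO:=\{h_0\}$
  \WHILE{$\SO\neq\emptyset$}
    \STATE $h:=\mathrm{pop}(\SO)$
    \STATE \textbf{if} $h'\preceq h$ for some $h'\in\SO\cup\SR$
      \textbf{then continue}\label{l:sub} \COMMENT{subsumption test}
    \STATE \textbf{if} $\covers{\SO\cup\SR}$
      \textbf{then continue}\label{l:ess} \COMMENT{essentiality test}
    \IF{$\candidate{h}$}
      \STATE $\SR:=\SR\cup\{h\}$\label{l:acc}
    \ELSE
      \STATE $\SO:=\SO\cup\min(\desc(h)\setminus C)$\label{l:exp}
        \COMMENT{$C$ is the conflict supplied}
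    \ENDIF
  \ENDWHILE
  \RETURN $\SR$
\end{algorithmic}
\caption{The strategy PFS+ec of GHT.}
\label{algo:pfsec}
\end{algorithm}

If the conflict is always $C=\{h\}$, the successors of $h$ are its children, and
the algorithm is the one that GHT call PFS+e. The next theorem therefore
contains both their Theorem~9 and their Theorem~10.

\begin{theo}\label{theo:main}
Let $\HH$ be well partially ordered. Every terminating run of PFS+ec returns
$\Dmin$. If every minimal candidate has finite depth, and in particular if every
hypothesis does, then every run terminates.
\end{theo}

\begin{proof}
We show that the loop maintains the invariant
\begin{equation}\label{eq:inv}
  \SR\subseteq\Dmin \quad\text{and}\quad \SO\cup\SR \text{ covers } \Dmin.
\end{equation}
It holds initially because $h_0$ is least. Suppose that it holds before $h$ is
popped, and let $T$ be $\SO\cup\SR$ just after the pop, so that $T\cup\{h\}$
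covers $\Dmin$. If either test discards $h$, then $T$ alone covers $\Dmin$, and
\eqref{eq:inv} persists. Otherwise, by Line~\ref{l:ess}, $T$ fails to cover some
minimal candidate, and so
\begin{equation}\label{eq:key}
  h\preceq\delta \quad\text{for some } \delta\in\Dmin.
\end{equation}
If $h$ is a candidate, then $h=\delta$ by minimality, so accepting $h$
preserves~\eqref{eq:inv}. If it is not, every candidate that descends from $h$
lies in $\desc(h)\setminus C$. The successors cover this set by~\eqref{eq:min},
so expanding $h$ preserves~\eqref{eq:inv} too. On exit $\SO$ is empty. Thus
$\SR$ is a subset of the antichain $\Dmin$ that covers it, and $\SR=\Dmin$.

For termination, record the run as a tree with one node for each insertion into
$\SO$, labelled by the hypothesis inserted. The root, at level $0$, is the
insertion of $h_0$. The insertions made by an expansion are attached to the node
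being expanded. Each iteration pops a different node, so it suffices to show
that the tree is finite.

The tree is finitely branching by~\eqref{eq:min}. Its labels increase strictly
along each branch, because $h\in C$ on Line~\ref{l:exp}. By~\eqref{eq:key}, the
branch to an expanded node at level $k$ therefore gives a chain
\[
  h_0\prec h_1\prec\dots\prec h_k\preceq\delta
  \quad\text{with } \delta\in\Dmin,
\]
so $k$ is at most the depth of $\delta$. There are finitely many minimal
candidates, each of finite depth. Hence the tree has bounded height, and is
finite.
\end{proof}

\subsection{Necessity of Finite Depth}

The condition on the minimal candidates is exactly the one under which all runs
terminate.

\begin{theo}\label{theo:converse}
Let $\HH$ be well partially ordered. If some minimal candidate has infinite
depth, then PFS+e, and hence PFS+ec, has an infinite run.
\end{theo}

\begin{proof}
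Let $\delta\in\Dmin$ have infinite depth. Call $r$ \emph{remote} if there are
arbitrarily long paths from $r$ to $\delta$. Then $h_0$ is remote. A remote $r$
satisfies $r\prec\delta$, so it is not a candidate.

Every remote $r$ has a remote child. Indeed, take a path
$r\prec x_1\prec\dots\prec x_k=\delta$ with $k\geq2$. By~\eqref{eq:min}, some
child $c$ of $r$ satisfies $c\preceq x_1$, and $c\prec x_2\prec\dots\prec x_k$
is a path of length $k-1$. As $r$ has finitely many children, one of them serves
for arbitrarily large $k$.

We construct a run in which $\SO$ contains a marked remote hypothesis $r$ at the
start of every iteration. Initially $r=h_0$, and we pop $r$ only when no other
hypothesis is open. The candidate $\delta$ is never accepted: whenever it is
popped, $r$ is still open and Line~\ref{l:sub} discards it. So when $r$ is
popped, $\SO$ becomes empty, and $\SR\subseteq\Dmin\setminus\{\delta\}$
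by~\eqref{eq:inv}. Thus $\SO\cup\SR$ covers neither $\delta$ nor $r$, and neither
test discards $r$. It is expanded, and we move the mark to a remote child. The
loop never exits.
\end{proof}

Other runs on the same problem may still terminate.

\begin{exam}
Let $\HH=\mathbb{N}\cup\{a,\delta\}$, ordered by the two chains
$0\prec1\prec2\prec\dots\prec\delta$ and $0\prec a\prec\delta$. This is the order
drawn in Figure~1 of GHT. Take $\Delta=\{\delta\}$. After PFS+e expands $0$, the
open hypotheses are $1$ and $a$, and whichever is popped first is discarded. If
it is $1$, the run expands $a$, accepts $\delta$ and stops. If it is $a$, the
run expands $1,2,3,\dots$ forever.
\end{exam}

\subsection{The Basic Preferred-First Strategy}

Deleting Line~\ref{l:ess} from PFS+e and PFS+ec gives the strategies PFS and
PFS+c. The statement below for PFS is Theorem~8 of GHT.

\begin{theo}\label{theo:pfs}
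Let $\HH$ be well partially ordered. Every terminating run of PFS or PFS+c
returns $\Dmin$. If $\HH$ is finite, then every run terminates.
\end{theo}

\begin{proof}
The proof of Theorem~\ref{theo:main} needs Line~\ref{l:ess} only to
obtain~\eqref{eq:key}, which is used twice. The first use is to show that an
accepted $h$ is minimal. Instead, choose $\delta\in\Dmin$ with $\delta\preceq h$,
and then $h'\in T\cup\{h\}$ with $h'\preceq\delta$. Since Line~\ref{l:sub} did
not discard $h$, we have $h'\notin T$, whence $h'=h=\delta$. The second use is
to bound the height of the tree. When $\HH$ is finite, the height is less than
$|\HH|$, because labels increase strictly along branches.
\end{proof}

\subsection{The Preferred-Last Strategy}

The strategy PLS starts from $S=\emptyset$. While $\covers{S}$ fails, it adds
the supplied candidate to $S$. It then returns $\min S$. The variant PLS+r
refines each supplied candidate $\delta$ before adding it: while
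$\minimal{\delta}$ fails, it replaces $\delta$ by the smaller candidate
supplied. This variant returns $S$ itself. The following result comprises
Theorems~6 and~7 of GHT.

\begin{theo}\label{theo:pls}
Let $\HH$ be well partially ordered. Every run of PLS or PLS+r terminates and
returns $\Dmin$.
\end{theo}

\begin{proof}
Each refinement ends, since an infinite descending chain would have no minimal
element. Refining a candidate that $S$ does not cover leaves it uncovered. Both
strategies thus add candidates $\delta_1,\delta_2,\dots$, none of which is
covered by the earlier ones. Suppose that this sequence is infinite.
By~\eqref{eq:min}, finitely many of its terms cover all the others. For large
enough $n$, the set $\{\delta_1,\dots,\delta_n\}$ then covers $\delta_{n+1}$, a
contradiction.

On exit, $S\subseteq\Delta$ covers $\Delta$, so $\Dmin\subseteq S$. Since
$\Dmin$ covers $S$, it follows that $\min S=\Dmin$. In PLS+r we also have
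$S\subseteq\Dmin$, and so $S=\Dmin$.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Connection with the Original Proof}

The framework and all the algorithms above are due to GHT, and go back to their
conference papers \citep{ght11,ght12}. We have not consulted the full texts of
those two papers. Our comparison is with the 2023 article, which presents itself
as their fuller development with proofs. We know of no later proof.

That article proves a coverage invariant for PFS (Lemma~3), derives the
correctness of PFS (Theorem~8), and revisits the invariant for PFS+e (Theorem~9)
and for PFS+ec (Theorem~10). For termination it introduces the set $A$ of
hypotheses that lie below a minimal candidate, and establishes three claims:
\begin{enumerate}
\item[(i)] $A$ is finite, by an induction on depth;
\item[(ii)] $\SO\cap A$ never returns to a value that it has left, by a minimal
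  counterexample among the hypotheses inserted during an interval of the run;
\item[(iii)] $\SO$ shrinks in each iteration that leaves $\SO\cap A$ unchanged.
\end{enumerate}
A pigeonhole argument on the subsets of $A$ completes the proof. The argument is
written for children and then carried over to conflicts.

We keep two of its ideas. One is the coverage half of~\eqref{eq:inv}. The other
is the observation behind~(iii), that the essentiality test discards every
hypothesis outside $A$, which is~\eqref{eq:key}. Claims~(i) and~(ii) and the
pigeonhole argument are dispensed with. In the tree it does not matter whether a
label is repeated, and the height bound is read off the definition of depth.
The separate argument for the minimality of accepted hypotheses also disappears,
since~\eqref{eq:key} supplies it, and conflicts are handled from the start.

The weaker depth assumption of Theorem~\ref{theo:main} is not stated by GHT, but
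it is all that their proof of~(i) uses. Theorem~\ref{theo:converse} has no
counterpart in their article.

We make no use of their Theorem~3 on representing convex sets of hypotheses.%
\footnote{That theorem asserts that every convex set is a finite intersection of
sets of the form $\{x\mid h\preceq x\}$ or $\{x\mid x\preceq h\}$ and their
complements. As stated, this fails for
$H=\{x\in\mathbb{N}^3\mid x_1+x_2\geq1\}$. The only such sets that contain $H$
are $\mathbb{N}^3$ and complements of finite sets $\{x\mid x\preceq h\}$, whereas
the complement of $H$ is infinite. The algorithms are unaffected, because GHT
give explicit representations for their three questions.}

\subsection{Connection with Reiter's Theory}

Viewing a conflict-directed search as a tree is the idea of Reiter's hitting set
tree \citep{reiter}, whose pruning rules were corrected by \citet{greiner}. That
tree is finite because a branch adds a new fault at each step and there are
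finitely many faults. Our termination proof is this familiar argument, with the
largest depth of a minimal candidate in place of the number of faults. Our tree
serves only the analysis, and the algorithm does not store it.

\subsection{Connection with Order Theory}

The choice of a remote child in Theorem~\ref{theo:converse} is the argument of
K\H{o}nig's infinity lemma \citep{konig}. The termination proof in
Theorem~\ref{theo:pls} is the standard proof that increasing sequences of
upward-closed sets in a well-quasi-order stabilise; see
\citet[Lemmas~2.2 and~2.3]{ideal} for the statements. Computing the minimal
elements of an upward-closed set by repeatedly asking for an uncovered element
is familiar from the work of \citet{valk}. We claim no novelty for these
techniques.

\section{Conclusion}
\label{sec:conclusion}

In a well partially ordered space, PFS+ec tests the candidacy of a hypothesis
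only if it lies below a minimal candidate. This one fact makes every accepted
hypothesis minimal and, when the minimal candidates have finite depth, bounds
the height of the search tree. If one of them has infinite depth, some run does
not terminate. A guarantee for such problems must then come from the exploration
order, from the choice of conflicts, or from another strategy such as PLS.

\end{document}
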